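\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Hybrid M-estimators of scatter with breakdown point one\\ and uniformly high efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler and Yi showed that their hybrid M-estimators of scatter cannot break down, under a restriction that keeps them close to a generalized spatial sign covariance matrix. We remove the restriction by downweighting with a geometric mean of the Mahalanobis and Euclidean distances. For a known center and the same class of weight functions, the new estimator has breakdown point one for every tuning parameter $0<\gamma\le1$. For $\gamma<1/2$ we find its exact worst-case shape bias over all elliptical distributions, which is a factor below $(1-2\gamma)^{-2}$. With Tyler's weight and an eigenvalue correction, its efficiency relative to Tyler's estimator is $1-O(\gamma^2)$, uniformly in the dimension and the shape. Conversely, if a single system of estimating equations for shape, based on spatial signs, has efficiency bounded away from zero, then its maximum bias under $\epsilon$-contamination cannot be $O((1-\epsilon)^{-a})$ with $a<4$. The new estimators attain every $a>4$.
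\end{abstract}

\section{Introduction}

The M-estimators of multivariate scatter \cite{Maronna,Tyler87a} are efficient and easy to compute, but in dimension $q$ their breakdown point is at most $1/q$; see \cite{Tyler14}. The spatial sign covariance matrix (SSCM) \cite{Locantore,Visuri} has the opposite merits. It cannot break down when the center is known, but its efficiency can be arbitrarily low at ill-conditioned elliptical distributions \cite{Magyar}.

Tyler and Yi \cite{TY} joined the two by the hybrid M-estimating equation
\begin{equation}\label{eq:arith}
V=\frac1n\sum_{i=1}^n u\left(x_i^\tran\{(1-\gamma)V+\gamma I_q\}^{-1}x_i\right)x_ix_i^\tran .
\end{equation}
They proved that its solution has breakdown point one if $\gamma>0$ and $(1-\gamma)\kappa<1$, where $\kappa=\sup_s su(s)$. An ordinary M-estimator needs $\kappa\ge q$, and the condition then forces $\gamma>1-1/q$. Tyler, Yi and Nordhausen \cite[Section 5]{TYN} documented the large bias that results. They proposed data-driven tuning for $u(s)=\kappa/s$, with a breakdown point near $1/2$, and left the conflict between bias and breakdown open for general $u$.

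Other compromises have been studied. Nikai, Goto and Tsukuda \cite{Nikai} average the squared Mahalanobis and Euclidean distances arithmetically, and obtain a breakdown point of about $1-q/\kappa$ for $\kappa>q$. The $k$-step SSCM \cite{Croux} keeps the breakdown point of the SSCM and approaches Tyler's estimator as $k\to\infty$, but not uniformly in the shape. In the plane, for instance, the SSCM takes the square root of the eigenvalue ratio \cite{Magyar}, so $k$ steps turn a ratio $L$ into $L^{1-2^{-k}}$.

This paper shows that breakdown point one is compatible with accuracy that is uniform over all shapes and dimensions. We replace \eqref{eq:arith} by the \emph{geometric hybrid} equation
\begin{equation}\label{eq:geo}
V=\frac1n\sum_{i=1}^n u\left((x_i^\tran V^{-1}x_i)^{1-\gamma}(x_i^\tran x_i)^{\gamma}\right)x_ix_i^\tran .
\end{equation}
It has the same endpoints as \eqref{eq:arith}: the ordinary M-estimating equation at $\gamma=0$, and a generalized SSCM \cite{Raymaekers} at $\gamma=1$. With a known center, we prove the following.
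\begin{itemize}
\item For the weight functions of \cite{TY}, with any $\kappa<\infty$ and any $0<\gamma\le1$, the solution is unique and has breakdown point one. For $\gamma<1/2$ it distorts the shape of an elliptical distribution by at most a factor $K_\gamma<(1-2\gamma)^{-2}$. We determine the best such constant.
\item For $u(s)=q/s$, the eigenvalue-corrected estimator has efficiency $1-O(\gamma^2)$ relative to Tyler's estimator, uniformly over elliptical distributions and dimensions. The eigenprojections need no correction, and at $\gamma=1/20$ their efficiency always exceeds $95\%$. A variant with efficiency as near to one as desired has, at spherical distributions and fixed $\epsilon$, a maximum bias within a dimension-free factor of that of the SSCM.
\item Suppose an M-estimator of shape based on spatial signs, with no auxiliary parameters, has maximum bias $O((1-\epsilon)^{-a})$ at the spherical distribution. Then its worst efficiency at condition number $L$ is $O(L^{1/2-2/a})$. The geometric hybrids attain this order for every $2<a<4$, and have efficiency bounded away from zero for every $a>4$.
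\end{itemize}

For $u(s)=q/s$, equation \eqref{eq:geo} is, up to scale, the equation for the $\ell_{2\gamma}$ Lewis weights \cite{Lewis} of the spatial signs. The contraction and monotonicity arguments in Theorem \ref{Thrm:bp} are adapted from those of Cohen and Peng \cite[Lemmas 3.2 and 5.5]{Cohen} for Lewis weights. The eigenvalue correction follows the treatment of the SSCM in \cite{Magyar}. To our knowledge, the uniform bias and efficiency bounds and the lower bound are new.

Section \ref{Sec:prelim} fixes the measures of robustness and efficiency. Section \ref{Sec:bp} treats breakdown and bias, Section \ref{Sec:eff} treats efficiency, and Section \ref{Sec:lower} proves the lower bound. Section \ref{Sec:conclude} discusses the scope of the results.

\section{Preliminary concepts}\label{Sec:prelim}

\subsection{Breakdown and shape bias}

Throughout, $q\ge2$ and the center is the origin. Write $\theta=x/\|x\|$, and let $\mathcal S(F)=E_F[\theta\theta^\tran]$ be the SSCM. Observations at the origin contribute zero to all weighted covariances. A distribution \emph{spans} $\R^q$ if no proper subspace carries all of its mass.

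A scatter statistic breaks down at a sample $X$ of size $n$ under $m$ added points if some choice of these points makes it undefined, or if its eigenvalues can be driven to $0$ or $\infty$ \cite{Donoho}. The breakdown point is the least such fraction $m/(n+m)$, and is one if there is none.

Matrix inequalities are in the positive semidefinite order. A \emph{shape} is a positive definite matrix up to a scalar factor. We compare shapes by
\[ K(V,W)=\cond(W^{-1/2}VW^{-1/2}), \]
where $\cond$ is the ratio of the largest to the smallest eigenvalue. We also use Thompson's metric $d_T(V,W)=\min\{\log t: t^{-1}W\le V\le tW\}$, under which the positive definite matrices are complete \cite{Thompson}.

\subsection{Efficiency at elliptical distributions}\label{Sec:ell}

An elliptical vector with shape $\Sigma$ has the form $x=R\Sigma^{1/2}z$, where $z$ is uniform on the unit sphere and $R>0$ is independent of $z$. The law $P_\Sigma$ of $\theta$ has density
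\[ \pi_\Sigma(\theta)=\det(\Sigma)^{-1/2}(\theta^\tran\Sigma^{-1}\theta)^{-q/2} \]
with respect to the uniform law $U$. Tyler's estimator is the maximum likelihood estimator in this model \cite{Tyler87b}. The \emph{scores} at $\Sigma$ are the quadratic forms $p=z^\tran Cz$ with $\tr(C)=0$. They form a space of dimension $\nu=q(q+1)/2-1$.

For a shape estimator, let $\eff(\Sigma)$ be its least asymptotic efficiency relative to Tyler's estimator, taken over all smooth real functions of the shape. Suppose the estimator is regular and asymptotically linear, and let $\mathcal F$ be the $\nu$-dimensional span of the components of its influence function. The sandwich formula identifies $\eff(\Sigma)$ with the smallest squared canonical correlation between $\mathcal F$ and the scores:
\begin{equation}\label{eq:eff}
\eff(\Sigma)=\min_{p\ne0}\ \max_{0\ne f\in\mathcal F}\corr^2(f,p)=\min_{0\ne f\in\mathcal F}\ \max_{p\ne0}\corr^2(f,p).
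\end{equation}

\subsection{Ill-conditioned shapes}\label{Sec:ill}

Let $\Sigma_L=\diag(L,1,\ldots,1)$ with $L\ge1$. The formula for $\pi_\Sigma$ gives
\begin{equation}\label{eq:dom}
P_{\Sigma_L}\ge L^{-1/2}\,U .
\end{equation}
Thus an ill-conditioned distribution is itself a heavy contamination of the spherical one.

This shows what is lost in \eqref{eq:arith}. Take $u(s)=\kappa/s$ with $(1-\gamma)\kappa<1$. By \cite[Theorem 3.1]{TY}, the population solution is $V=E[w\theta\theta^\tran]$ with $w$ between two positive constants. At $\Sigma_L$ the entry $V_{11}$ is bounded, while $V_{22}\ge cL^{-1/2}$ by \eqref{eq:dom}. Hence $K(V,\Sigma_L)\ge c'L^{1/2}$.

By symmetry under sign changes of the coordinates, the influence function of $V_{12}$ is a multiple of $f=w\theta_1\theta_2$. Now $Ef^2\ge cL^{-1/2}$ by \eqref{eq:dom}, whereas $|\theta_1\theta_2z_1z_2|\le L^{-1/2}$. The efficiency of the leading eigenvector, $\corr^2(f,z_1z_2)$, is therefore $O(L^{-1/2})$.

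\section{Breakdown and bias of the geometric hybrid M-estimators}\label{Sec:bp}

As in \cite[Theorem 4.1]{TY}, assume that $u>0$ is non-increasing and that $\psi(s)=su(s)$ is non-decreasing with supremum $\kappa<\infty$. It is convenient to generalize \eqref{eq:geo} slightly. Let $0<\gamma\le1$, and let $\chi>0$ satisfy
\begin{equation}\label{eq:chi}
\chi(1)=1,\qquad t^\gamma\le\chi(tr)/\chi(r)\le t\quad\text{for } r>0,\ t\ge1 .
\end{equation}
Consider the equation
\begin{equation}\label{eq:gen}
V=\Phi_F(V):=E_F\left[u\left(\|x\|^2\,\frac{r}{\chi(r)}\right)xx^\tran\right],\qquad r=\theta^\tran V^{-1}\theta .
\end{equation}
Equation \eqref{eq:geo} is the case where $\chi(r)=r^\gamma$ and $F$ is an empirical distribution.

\begin{theorem}\label{Thrm:bp}
If $F$ spans $\R^q$, then \eqref{eq:gen} has a unique solution $V(F)>0$. From any $V_0>0$, the iterates $V_{j+1}=\Phi_F(V_j)$ satisfy
\[ d_T(V_j,V(F))\le(1-\gamma)^jd_T(V_0,V(F)). \]
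For every distribution $H$ and $0\le\epsilon<1$, the mixture $G=(1-\epsilon)F+\epsilon H$ satisfies
\[ (1-\epsilon)^{1/\gamma}\,V(F)\le V(G)\le\max(1,\kappa)^{1/\gamma}I_q . \]
In particular, the breakdown point is one at every sample that spans $\R^q$.
\end{theorem}

\noindent\emph{Proof:}
By \eqref{eq:chi}, the function $\varphi(r)=r/\chi(r)$ is non-decreasing and $\varphi(r/t)\ge t^{\gamma-1}\varphi(r)$ for $t\ge1$. Also $u(s/c)\le cu(s)$ for $c\ge1$. It follows that $\Phi_F$ preserves order and that
\[ \Phi_F(tV)\le t^{1-\gamma}\Phi_F(V),\qquad t\ge1 . \]
Since $\Phi_F(I_q)=E_F[\psi(\|x\|^2)\theta\theta^\tran]\le\kappa I_q$, the values of $\Phi_F$ are finite. They are positive definite because $F$ spans $\R^q$. Thus $\Phi_F$ contracts $d_T$ by the factor $1-\gamma$, and Banach's theorem gives the first two assertions.

If $\Phi_G(W)\ge W$, the iterates from $W$ increase, so $V(G)\ge W$. The same holds with both inequalities reversed. For $s=(1-\epsilon)^{1/\gamma}$ and $t=\max(1,\kappa)^{1/\gamma}$ we have
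\[ \Phi_G(sV(F))\ge(1-\epsilon)s^{1-\gamma}V(F)=sV(F),\qquad \Phi_G(tI_q)\le t^{1-\gamma}\kappa I_q\le tI_q . \]
These give the two bounds. \hfill$\square$

\medskip
Uniqueness makes $V(\cdot)$ orthogonally equivariant. The contraction also gives, for every $W>0$,
\begin{equation}\label{eq:resid}
d_T(V(F),W)\le\gamma^{-1}d_T(\Phi_F(W),W).
\end{equation}

We turn to the bias at the model. For $0<\gamma<1/2$, let $Y$ have the $\mathrm{Beta}(\gamma,1-2\gamma)$ distribution, and put
\[ j(\rho)=E\left[\frac{\rho-Y}{1+\rho Y}\right],\qquad -1<\rho<1 . \]
This function is strictly increasing, and $j(0)<0$. At $\rho=EY=\gamma/(1-\gamma)$ it is the covariance of two decreasing functions of $Y$, and so is positive. Its unique zero $\rho_\gamma$ therefore satisfies
\[ K_\gamma:=\left(\frac{1+\rho_\gamma}{1-\rho_\gamma}\right)^2<\frac1{(1-2\gamma)^2}. \]

\begin{theorem}\label{Thrm:bias}
Let $\chi(r)=r^\gamma$ with $0<\gamma<1/2$. Then
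\[ \sup K(V(F),\Sigma)=K_\gamma , \]
where the supremum is over all dimensions, all weight functions $u$ as above, all shapes $\Sigma$, and all elliptical $F$ with shape $\Sigma$.
\end{theorem}

\noindent\emph{Proof:}
Take $\Sigma=\diag(\lambda_1,\ldots,\lambda_q)$. By equivariance under sign changes, $V(F)=\diag(\lambda_1d_1,\ldots,\lambda_qd_q)$. Equation \eqref{eq:gen} becomes $d_k=E[wz_k^2]$, where
\[ w=R^2u(R^2s),\qquad s=A^{1-\gamma}B^\gamma,\qquad A=\sum_k z_k^2/d_k,\qquad B=\sum_k\lambda_kz_k^2 . \]
Number the coordinates so that $d_1$ is the smallest and $d_2$ the largest of the $d_k$. With $t=d_1/d_2\le1$, we have
\begin{equation}\label{eq:pair}
E[w(z_1^2-tz_2^2)]=0 .
\end{equation}

Condition on $R$ and $z_3,\ldots,z_q$. Then $z_1^2+z_2^2$ is fixed, and $b=z_1^2/(z_1^2+z_2^2)$ has the $\mathrm{Beta}(1/2,1/2)$ distribution. Define the increasing function
\[ s_0(b)=\{b+t(1-b)\}^{1-\gamma}b^\gamma . \]
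Both $A/\{b+t(1-b)\}$ and $B/b$ are non-increasing in $b$, so $s_0/s$ is non-decreasing. We claim that $ws_0$ is non-decreasing as well. Let $b<b'$. If $s(b')\ge s(b)$, the claim follows from $ws_0=\psi(R^2s)\,s_0/s$. Otherwise it follows from $ws_0=R^2u(R^2s)\,s_0$.

The function $b-t(1-b)$ changes sign once, from negative to positive, at $b_0=t/(1+t)$. Hence the conditional mean of $w\{b-t(1-b)\}$ is at least $w(b_0)s_0(b_0)J(t)$, where
\[ J(t)=E\left[\frac{b-t(1-b)}{s_0(b)}\right]. \]
This mean is finite because $\gamma<1/2$. From \eqref{eq:pair} we conclude that $J(t)\le0$.

We now evaluate $J(t)$ for any $t>0$. Put $\tan^2\phi=t(1-b)/b$ and $\rho=(1-\sqrt t)/(1+\sqrt t)$. The integrand becomes $\cos(2\phi)\cos^{-2\gamma}\phi$, and the density of $\phi$ on $(0,\pi/2)$ is the Poisson kernel
\[ \frac2\pi\,\frac{\sqrt t}{t\cos^2\phi+\sin^2\phi}=\frac2\pi\Big\{1+2\sum_{k\ge1}\rho^k\cos(2k\phi)\Big\}. \]
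Let $c_k=\frac2\pi\int_0^{\pi/2}\cos(2k\phi)\cos^{-2\gamma}\phi\,d\phi$. Integrating the derivative of $\sin\{(2k+1)\phi\}\cos^{1-2\gamma}\phi$ gives
\[ (k+1-\gamma)c_{k+1}=-(k+\gamma)c_k . \]
Thus $c_k=c_0E[(-Y)^k]$, and
\[ J(t)=c_1+\sum_{k\ge1}\rho^k(c_{k-1}+c_{k+1})=c_0\,j(\rho). \]
So $J(t)\le0$ means $\rho\le\rho_\gamma$, that is, $K(V(F),\Sigma)=1/t\le K_\gamma$.

For sharpness, take $q=2$, $u(s)=2/s$ and $\Sigma=\Sigma_L$, without renumbering the coordinates. The ratio $t=d_1/d_2$ lies in $[1/K_\gamma,K_\gamma]$, and \eqref{eq:pair} reads
\[ E\left[\frac{b-t(1-b)}{\{b+t(1-b)\}^{1-\gamma}\{b+(1-b)/L\}^{\gamma}}\right]=0 . \]
By dominated convergence, every limit point of $t$ as $L\to\infty$ is a zero of $J$. Hence $t\to1/K_\gamma$. \hfill$\square$

\begin{remark}
Both theorems can be applied to the pairwise differences of the data, which need no center. The differences within the good sample form a positive fraction of all differences, so the breakdown point is one unless that sample lies in an affine hyperplane. The difference of two independent copies of an elliptical vector is elliptical with the same shape, so the bound $K_\gamma$ still holds.
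\end{remark}

\section{Efficiency of the geometric hybrid M-estimators}\label{Sec:eff}

From now on $u(s)=q/s$. Then \eqref{eq:gen} reads $V=qE_F[\{\chi(r)/r\}\theta\theta^\tran]$ and involves only the spatial signs. Note that $V(U)=I_q$. Let $h(\Sigma)$ be the shape of $V(P_\Sigma)$, and let $\widehat V$ be the sample solution. When $h$ is a bijection, the \emph{corrected estimator} is $\widehat\Sigma=h^{-1}(\widehat V)$.

For $0<\gamma\le\beta<1/2$ and $M\ge1$, we use the functions
\[ \chi_M(r)=r^\gamma\left(\frac{M+r}{M+1}\right)^{\beta-\gamma}\left(\frac{(M+1)r}{1+Mr}\right)^{1-\gamma}, \]
together with their limit $\chi_\infty(r)=r^\gamma$, for which one may take $\beta=\gamma$. We have
\[ \tau(r):=\frac{r\chi_M'(r)}{\chi_M(r)}=\gamma+\frac{(\beta-\gamma)r}{M+r}+\frac{1-\gamma}{1+Mr}\in[\gamma,1], \]
so \eqref{eq:chi} holds. Also $\chi_M(r)\le1+2r^\beta$ for all $M$.

At the model, normalize $\tr(\Sigma)=q$ and put $D=\Sigma^{-1/2}V(P_\Sigma)\Sigma^{-1/2}$. In these standardized coordinates the equation is
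\begin{equation}\label{eq:white}
D=qE[g\,zz^\tran],\qquad g=\frac{\chi(A/B)}{A},\qquad A=z^\tran D^{-1}z,\qquad B=z^\tran\Sigma z .
\end{equation}
The shape enters only through $B$. The uniformity of our results comes from the fact that small powers of $B$ are controlled whatever $\Sigma$ is. Below, $\|\cdot\|_k$ is the $L^k$ norm under the uniform law of $z$.

\begin{lemma}\label{Lem:mom}
For all $q$ and $\Sigma$:
\begin{itemize}
\item[i)] $EB=1$, $EB^2\le3$, and $EB^{-s}\le\omega_s:=E|N(0,1)|^{-2s}<\infty$ for $0<s<1/2$.
\item[ii)] $\|p\|_k\le(k-1)\|p\|_2$ for every quadratic form $p$ in $z$ and every $k\ge2$.
\item[iii)] If $\cond(D)\le K_0$, then $C^{-1}I_q\le D\le CI_q$, where $C$ depends only on $K_0$, $\gamma$ and $\beta$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:}
Write a standard normal vector as $\xi=\|\xi\|z$.

(i) In the eigenbasis of $\Sigma$, $B$ is a convex combination of the variables $qz_k^2$. By convexity it suffices to consider $qz_1^2$, which has mean one and second moment $3q/(q+2)$. Moreover, $\omega_s=E(\|\xi\|^2/q)^{-s}\,E(qz_1^2)^{-s}$, and the first factor is at least one by Jensen's inequality.

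(ii) For $p(\xi)=\|\xi\|^2p(z)$ this is Gaussian hypercontractivity \cite[Theorem 5.10]{Janson}. It passes to $p(z)$ because the $L^k$ norm of the independent factor $\|\xi\|^2$ is at least its $L^2$ norm.

(iii) Multiplying \eqref{eq:white} by $D^{-1}$ and taking traces gives $E\chi(A/B)=1$. Let $A_-$ and $A_+\le K_0A_-$ be the extreme values of $A$. If $A_-\ge2$, then $P(B\le2)\ge1/2$ gives $(A_-/2)^\gamma\le2$. If $A_+\le1$, then $1\le A_+^\gamma E\chi(1/B)\le A_+^\gamma(1+2\omega_\beta)$. So $A_-$ is bounded above and $A_+$ is bounded below. \hfill$\square$

\medskip
For a score $p$, and with $\tau=\tau(A/B)$, define
\[ \bar p=p-\frac{E[\tau gp]}{E[\tau g]},\qquad f_p=g\bar p-E[g\bar p]. \]
Since $\|z\|=1$, the function $\bar p$ is again a quadratic form.

We call $\widehat\Sigma$ \emph{uniformly asymptotically linear} if, for each fixed $q$, the matrix $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, scaled to determinant one, has a linear expansion with two properties. The remainder is $O_P(1/n)$ uniformly in $\Sigma$, and the influence function is bounded in $L^k$ uniformly in $\Sigma$ for some $k>2$. The normal approximation is then valid along any sequence of shapes, however fast their condition numbers grow with $n$.

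\begin{lemma}\label{Lem:lin}
Let $\chi=\chi_M$ with $1\le M\le\infty$. Suppose that $K(h(\Sigma),\Sigma)$ is bounded, and that for some $c>0$ we have $E[f_pp]\ge cEp^2$ for all $\Sigma$ and all scores $p$. Then $h$ is a diffeomorphism, and $\widehat\Sigma$ is regular and asymptotically linear with $\mathcal F=\{f_p\}$. In particular,
\[ \eff(\Sigma)\ge\min_{p\ne0}\corr^2(f_p,p). \]
If $\beta<1/4$, then $\widehat\Sigma$ is uniformly asymptotically linear.
\end{lemma}

\noindent\emph{Proof:}
Keep the coordinates of \eqref{eq:white}. Changing the true shape to $\Sigma^{1/2}\Omega\Sigma^{1/2}$ multiplies the integrand by $\pi_\Omega(z)$. On compact sets of $(D,\Omega)$, the integrand and its first two derivatives are at most a constant times $1+B^{-\beta}$. This envelope is bounded for fixed $\Sigma$. If $\beta<1/4$, it is bounded in some $L^k$, $k>2$, uniformly in $\Sigma$. By Lemma \ref{Lem:mom}(iii), $D$ stays in a compact set. Hence all the estimates below are uniform in $\Sigma$ when $\beta<1/4$.

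Let $T$ be the derivative in $D$ of the right side of \eqref{eq:white} at the solution. By the contraction property, $T$ has norm at most $1-\gamma$ with respect to $\|D^{-1/2}(\cdot)D^{-1/2}\|_{\mathrm{op}}$. Thus $\mathrm{Id}-T$ has a bounded inverse. By the implicit function theorem, the solution is twice differentiable in $\Omega$ near $I_q$, with bounded derivatives.

For the standardized sample solution $\widehat D$, inequality \eqref{eq:resid} and Chebyshev's inequality give $\widehat D-D=O_P(n^{-1/2})$. A Taylor expansion then yields
\[ \widehat D-D=(\mathrm{Id}-T)^{-1}\,\frac1n\sum_{i=1}^n\{qg(z_{(i)})z_{(i)}z_{(i)}^\tran-D\}+O_P(1/n), \]
where $z_{(i)}$ is the direction of $\Sigma^{-1/2}x_i$.

The differentials of functions of the shape of $D$ are the linear forms $\ell$ with $\ell(D)=0$. Write $\ell\circ(\mathrm{Id}-T)^{-1}=\tr(C\,\cdot)$. Differentiating along the ray $tD$ gives $(\mathrm{Id}-T)D=qE[\tau g\,zz^\tran]$. So $\ell(D)=0$ means $E[\tau g\,z^\tran Cz]=0$, that is, $z^\tran Cz=\bar p$ for some score $p$. The influence function of $\ell(\widehat D)$ is then $qf_p$. Likewise, the derivative of $\ell(D)$ along a path of $\Omega$ with score $p'$ is $qE[f_pp']$.

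Taking $p=p'$ and using the hypothesis, we see that the derivative of $h$ has a bounded inverse in these coordinates. The map $h$ is also proper, since $K(h(\Sigma),\Sigma)$ is bounded. A proper local diffeomorphism is a covering map, and the space of shapes is diffeomorphic to $\R^\nu$. Hence $h$ is a diffeomorphism. The inverse function theorem transfers the expansion to $\widehat\Sigma$, on a neighborhood of fixed size when $\beta<1/4$. The derivative formula shows that $\widehat\Sigma$ is regular, so \eqref{eq:eff} applies. \hfill$\square$

\begin{theorem}\label{Thrm:eff}
Let $u(s)=q/s$ and $\chi(r)=r^\gamma$ with $0<\gamma<1/2$. Then $\widehat\Sigma$ is well defined, Fisher consistent and asymptotically normal. At every sample spanning $\R^q$ it satisfies $K(\widehat\Sigma,\widehat V)\le K_\gamma$, and so has breakdown point one. Moreover:
\begin{itemize}
\item[i)] If $\gamma<1/4$, then $\widehat\Sigma$ is uniformly asymptotically linear, and
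\[ \eff(\Sigma)\ge\max\{c(\gamma),\,1-C_0\gamma^2\}\quad\text{for all } q \text{ and } \Sigma, \]
where $c(\gamma)>0$ and $C_0$ is an absolute constant.
\item[ii)] If $\gamma>1/4$, then $\eff(\Sigma)\ge c(\gamma,q)\,\cond(\Sigma)^{1/2-2\gamma}$, where $c(\gamma,q)>0$.
\item[iii)] If $\gamma<1/4$, put $\Lambda=(1-2\gamma)^{-2(1-\gamma)}$ and define acute angles by
\[ \cos^2\alpha_1=\frac{\Gamma(1/2-\gamma)^2}{\sqrt\pi\,\Gamma(1/2-2\gamma)},\qquad \sin\alpha_2=\frac{\Lambda-1}{\Lambda+1}. \]
Provided $\alpha_1+\alpha_2\le\pi/2$, the eigenprojections of $\widehat V$ have efficiency at least $\cos^2(\alpha_1+\alpha_2)$ for all $q$ and $\Sigma$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
Here $\tau$ is constant, so $E[g\bar p]=0$ and $f_p=g\bar p$. Hence $E[f_pp]=E[g\bar p^2]$. Also $Ep^2\le E\bar p^2$. Let $Q$ be the law with density proportional to $\bar p^2$ with respect to $U$. Then
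\begin{equation}\label{eq:Q}
E[f_pp]\ge E_Qg\cdot Ep^2,\qquad \corr^2(f_p,p)\ge\frac{(E_Qg)^2}{E_Qg^2}.
\end{equation}
H\"older's inequality and Lemma \ref{Lem:mom}(ii) give, for any function $\zeta$ of $z$ and any $s>1$,
\begin{equation}\label{eq:holder}
E_Q|\zeta|\le C_s\|\zeta\|_s,
\end{equation}
where $C_s$ depends only on $s$ and $C_2=9$.

We have $g=A^{\gamma-1}B^{-\gamma}$. By Theorem \ref{Thrm:bias} and Lemma \ref{Lem:mom}(iii), $A$ lies between positive constants depending only on $\gamma$. Jensen's inequality and \eqref{eq:holder} give
\[ E_QB^{-\gamma}\ge(E_QB)^{-\gamma}\ge(9\sqrt3)^{-\gamma}. \]
So $E_Qg$ is bounded below in terms of $\gamma$ alone, and Lemma \ref{Lem:lin} applies. Since $h(\widehat\Sigma)$ is the shape of $\widehat V$, Theorem \ref{Thrm:bias} gives $K(\widehat\Sigma,\widehat V)\le K_\gamma$.

(i) Choose $s>1$ with $2\gamma s<1/2$. By \eqref{eq:holder} and Lemma \ref{Lem:mom}(i), $E_Qg^2$ is bounded in terms of $\gamma$ alone. This gives $c(\gamma)$.

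For the second bound we may assume $\gamma\le1/20$, by taking $C_0\ge400$. Put $\tilde g=(A/A_-)^{\gamma-1}B^{-\gamma}$, with $A_-$ the minimum of $A$. Then
\[ |\tilde g-1|\le|\log\tilde g|\max(1,\tilde g)\le(\log K_\gamma+\gamma|\log B|)(1+B^{-\gamma}). \]
By Lemma \ref{Lem:mom}(i), the last two factors have $L^8$ norms $O(\gamma)$ and $O(1)$, with absolute constants. Therefore
\[ 1-\frac{(E_Qg)^2}{E_Qg^2}=\min_{t\in\R}E_Q(tg-1)^2\le9\|\tilde g-1\|_4^2\le C_0\gamma^2 . \]

(ii) Let $L=\cond(\Sigma)$, and let $z_1$ be the coordinate along the leading eigenvector. Then $B\ge\max(z_1^2,1/L)$. For fixed $q$, the density of $Q$ is bounded uniformly in $p$, and the density of $z_1$ is bounded near zero. Hence $E_Qg^2\le C(\gamma,q)L^{2\gamma-1/2}$, and \eqref{eq:Q} gives the result.

(iii) The map $h$ is injective and orthogonally equivariant. So $\Sigma$ and $h(\Sigma)$ commute with the same orthogonal matrices, and have the same eigenspaces. On the connected set of diagonal shapes with $\lambda_1>\cdots>\lambda_q$, the order of the entries of $h(\Sigma)$ is therefore constant. Theorem \ref{Thrm:bias}, applied to widely separated $\lambda_k$, shows that it is the same order. Thus $\widehat V$ and $\widehat\Sigma$ have the same ordered eigenprojections.

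Take $\Sigma$ diagonal. To first order, the eigenprojections depend only on off-diagonal entries. By symmetry under sign changes, entry $(i,j)$ has an influence function proportional to $gz_iz_j$, and different off-diagonal entries are uncorrelated. The same lack of correlation holds for Tyler's estimator. It therefore suffices to bound \eqref{eq:Q} for $\bar p=p=z_iz_j$. The ratio in \eqref{eq:Q} is the squared cosine of the angle between $g$ and $1$ in $L^2(Q)$. We bound this angle by passing through $B^{-\gamma}$.

Up to a constant factor, $g=vB^{-\gamma}$ with $1\le v\le\Lambda$. Multiply $v^2+\Lambda\le(\Lambda+1)v$ by $B^{-2\gamma}$, integrate, and use the arithmetic-geometric mean inequality. This gives Kantorovich's bound $2\sqrt\Lambda/(\Lambda+1)$ for the cosine of the angle between $g$ and $B^{-\gamma}$. So that angle is at most $\alpha_2$.

For the angle between $B^{-\gamma}$ and $1$ we use a classical single-crossing comparison of moments. Under $Q$ we can write $z_k^2=\eta_k/\sum_l\eta_l$, with independent gamma variables $\eta_k$ of shapes $a_k\in\{1/2,3/2\}$. The variable $B'=\sum_k\lambda_k\eta_k$ is $B$ times an independent factor, so
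\[ \frac{(E_QB^{-\gamma})^2}{E_QB^{-2\gamma}}\ge\frac{(EB'^{-\gamma})^2}{EB'^{-2\gamma}}. \]
The Laplace transform of $B'$ is $\Pi(t)^{-1/2}$, where $\Pi(t)=\prod_k(1+\lambda_kt)^{2a_k}$ is convex on $[0,\infty)$ and $\Pi(0)=1$. Let $\eta_0$ be gamma of shape $1/2$, and choose $\mu$ so that $E(\mu\eta_0)^{-\gamma}=EB'^{-\gamma}$. Put $\Delta(t)=\Pi(t)^{-1/2}-(1+\mu t)^{-1/2}$. For $0<s<1/2$,
\[ \int_0^\infty t^{s-1}\Delta(t)\,dt=\Gamma(s)\{EB'^{-s}-E(\mu\eta_0)^{-s}\}. \]
This vanishes at $s=\gamma$. By convexity of $\Pi$, there is then a $t_0>0$ with $\Delta\ge0$ before $t_0$ and $\Delta\le0$ after it. Hence
\[ \int_0^\infty t^{2\gamma-1}\Delta(t)\,dt=\int_0^\infty t^{\gamma-1}(t^\gamma-t_0^\gamma)\Delta(t)\,dt\le0 . \]
The moment ratio of $B'$ is thus at least that of $\eta_0$, which equals $\cos^2\alpha_1$. The triangle inequality for angles completes the proof. \hfill$\square$

\medskip
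For $\gamma=1/20$ we have $\alpha_1<0.122$ and $\alpha_2<0.100$. The eigenprojections then have efficiency above $0.95$, and $K_\gamma<1.24$.

For $\chi(r)=r^\gamma$, Theorem \ref{Thrm:bp} bounds the condition number at a contaminated spherical distribution by $\{q/(1-\epsilon)\}^{1/\gamma}$. This is far above the maximum $1+q\epsilon/(1-\epsilon)$ of the SSCM. A finite $M$ removes the high power of $q$, and separates the exponent from the efficiency.

\begin{theorem}\label{Thrm:dim}
For every $a>4$ and $0<e<1$ there are $\gamma$, $M$ and $C$, not depending on $q$, such that the following hold for $u(s)=q/s$ and $\chi=\chi_M$ with $\beta=1/a$.
\begin{itemize}
\item[i)] The estimator $\widehat\Sigma$ is well defined and uniformly asymptotically linear. For all $\Sigma$, we have $\eff(\Sigma)\ge e$ and $K(h(\Sigma),\Sigma)\le1/e$.
\item[ii)] If $F$ spans $\R^q$ and $G=(1-\epsilon)F+\epsilon H$ with $\epsilon<1$, then
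\[ C^{-1}(1-\epsilon)^aV(F)\le V(G)\le Cq\,\mathcal S(G). \]
In particular, $\cond\,V(G)\le C^2(1+q\epsilon)(1-\epsilon)^{-a}$ when $F$ is spherical.
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
(i) Fix $\gamma\le\beta$ with $K_\gamma<1/e$ and $1-C_0\gamma^2>e$. Fix also $2<k<k'<1/(2\beta)$. Symbols without the subscript $M$ refer to $\chi_\infty$, and $o(1)$ means convergence to zero as $M\to\infty$, uniformly in $q$ and $\Sigma$.

We have $\chi_M(r)\to r^\gamma$ and $\tau_M(r)\to\gamma$ locally uniformly on $(0,\infty)$. By Lemma \ref{Lem:mom}, the variables $\log(A/B)$ are uniformly tight, and the envelope $1+2(A/B)^\beta$ is uniformly bounded in $L^{k'}$. Therefore
\[ \|\chi_M(A/B)/A-g\|_k=o(1). \]
For a unit vector $v$ we have $\|q(v^\tran z)^2\|_2\le\sqrt3$. By the Cauchy--Schwarz inequality, $D$ thus satisfies \eqref{eq:white} for $\chi_M$ up to $o(1)$ in operator norm. Its eigenvalues are bounded below, so \eqref{eq:resid} gives $d_T(D_M,D)=o(1)$. This proves the bound on $K(h(\Sigma),\Sigma)$ for large $M$.

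It also gives $A_M/A=1+o(1)$ uniformly in $z$. With \eqref{eq:chi} and the same envelope, we obtain
\[ \|g_M-g\|_k=o(1),\qquad\|\tau_Mg_M-\gamma g\|_k=o(1). \]
Since $Eg$ is bounded below, H\"older's inequality and Lemma \ref{Lem:mom}(ii) give $\|f_{p,M}-f_p\|_2=o(1)$ uniformly over scores with $\|p\|_2=1$. For such scores, $\|f_p\|_2\ge E[f_pp]$, which is bounded below by \eqref{eq:Q}. So for large $M$, Lemma \ref{Lem:lin} applies and $\corr^2(f_{p,M},p)\ge e$.

(ii) From its definition, $\chi_M(r)/\min(r,r^\beta)$ lies in $[1/(2M),2M]$. Thus $\chi_M(r)/r\le2M$, which gives $V(G)\le2Mq\,\mathcal S(G)$. Also $\chi_M(r/s)\ge(2M)^{-2}s^{-\beta}\chi_M(r)$ for $s\le1$. Choosing $s^\beta=(1-\epsilon)(2M)^{-2}$, we get
\[ \Phi_G(sV(F))\ge(1-\epsilon)(2M)^{-2}s^{1-\beta}V(F)=sV(F). \]
Hence $V(G)\ge sV(F)$, as in Theorem \ref{Thrm:bp}. For spherical $F$ we have $V(F)=I_q$ and $q\mathcal S(G)\le(1+q\epsilon)I_q$. \hfill$\square$

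\section{A lower bound for M-estimators of shape}\label{Sec:lower}

The restriction $\gamma<1/4$ corresponds to the exponent $1/\gamma>4$ in Theorem \ref{Thrm:bp}. We now show that this threshold is not particular to our construction.

An \emph{M-estimator of shape} is given by a function $\Psi(\theta,\Sigma)\in\R^\nu$ with $E_{P_\Sigma}\Psi(\theta,\Sigma)=0$ for every shape $\Sigma$. Its values at a distribution $G$ are the roots of $E_G\Psi(\theta,\Sigma)=0$. No equivariance, monotonicity or convexity is assumed. We define its efficiency by \eqref{eq:eff}, with $\mathcal F$ the span of the components of $\Psi(\cdot,\Sigma)$. This is the usual sandwich efficiency. It is taken to be zero if the components are not square integrable or are linearly dependent under $P_\Sigma$.

Say that $\Psi$ has \emph{bias exponent} $a>0$ if, for some $C$, every root at every $G=(1-\epsilon)U+\epsilon H$ with $\epsilon<1$ satisfies
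\begin{equation}\label{eq:exp}
\cond(\Sigma)\le C(1-\epsilon)^{-a}.
\end{equation}

\begin{theorem}\label{Thrm:lower}
Fix $q\ge2$.
\begin{itemize}
\item[i)] If an M-estimator of shape satisfies \eqref{eq:exp}, then $a\ge2$, and for all large $L$,
\[ \eff(\Sigma_L)\le8q(q+2)(2C)^{2/a}\,L^{1/2-2/a}. \]
Hence $\inf_\Sigma\eff(\Sigma)>0$ requires $a\ge4$.
\item[ii)] For each $a>2$, the corrected geometric hybrid with $\chi(r)=r^{1/a}$ is an M-estimator of shape with bias exponent $a$. If $a<4$, it has $\eff(\Sigma)\ge c\,\cond(\Sigma)^{1/2-2/a}$ for some $c>0$ and all $\Sigma$. If $a>4$, it has $\inf_\Sigma\eff(\Sigma)>0$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
(i) By \eqref{eq:dom}, $P_{\Sigma_L}$ is a contamination of $U$ with $1-\epsilon=L^{-1/2}$, and $\Sigma_L$ is a root there. Thus $L\le CL^{a/2}$ for all $L\ge1$, so $a\ge2$.

Put $\delta=(2C/L)^{1/a}$, and take $L$ so large that $\delta\le1/2$. Write $\Psi_L=\Psi(\cdot,\Sigma_L)$, and $E_L$ for expectation under $P_{\Sigma_L}$. We may assume that the components of $\Psi_L$ are square integrable and linearly independent. They are integrable under $U$ by \eqref{eq:dom}.

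Since $C\delta^{-a}<L$, the shape $\Sigma_L$ is not a root at $\delta U+(1-\delta)H$ for any $H$. So the origin lies outside the convex set
\[ \delta E_U\Psi_L+(1-\delta)\,\mathrm{conv}\{\Psi_L(\theta):\|\theta\|=1\}. \]
A separating hyperplane gives a nontrivial linear combination $f$ of the components of $\Psi_L$ such that
\[ \delta E_Uf+(1-\delta)f(\theta)\ge0\quad\text{for all }\theta . \]
Thus $f$ is bounded below. It takes negative values, since it is nonzero and $E_Lf=0$. Rescale it so that $\inf f=-1$. Then
\[ E_L|f|=2E_L\max(-f,0)\le2,\qquad E_Uf\ge\frac{1-\delta}{\delta}\ge\frac1{2\delta}. \]
By \eqref{eq:dom}, $E_Lf^2\ge L^{-1/2}(E_Uf)^2\ge L^{-1/2}/(4\delta^2)$.

A score $p=z^\tran Wz$ has $E_Lp^2=2\,\tr(W^2)/\{q(q+2)\}$, so $\sup p^2\le\frac12q(q+2)E_Lp^2$. For every nonzero score, therefore,
\[ \corr^2(f,p)\le\frac{q(q+2)}2\,\frac{(E_L|f|)^2}{E_Lf^2}\le8q(q+2)\,\delta^2L^{1/2}. \]
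The second form of \eqref{eq:eff} gives the bound.

(ii) Put $\gamma=1/a$ and $V=V(P_\Sigma)$. Let $\Psi(\theta,\Sigma)$ be the traceless part of
\[ (\theta^\tran V^{-1}\theta)^{\gamma-1}\,V^{-1/2}\theta\theta^\tran V^{-1/2}. \]
Its components span the mean-zero functions that equal $g$ times a quadratic form in $z$. This is the space $\{f_p\}$ of Theorem \ref{Thrm:eff}.

The equation $E_G\Psi(\theta,\Sigma)=0$ says that $\Phi_G(V)$ is proportional to $V$. Since $\Phi_G(tV)=t^{1-\gamma}\Phi_G(V)$, this holds exactly when $V$ is proportional to $V(G)$. So the only root is $h^{-1}(V(G))$. By Theorems \ref{Thrm:bp} and \ref{Thrm:bias}, it satisfies \eqref{eq:exp} with $C=K_\gamma q^a$. The efficiency bounds are parts (i) and (ii) of Theorem \ref{Thrm:eff}. \hfill$\square$

\section{Concluding remarks}\label{Sec:conclude}

The two hybrids prevent breakdown in different ways. With $(1-\gamma)\kappa<1$, the arithmetic hybrid limits the eccentricity of the contours used for downweighting, so the data can always be much more eccentric than the contours. The geometric hybrid leaves the Mahalanobis contours free, and changes each weight by a small power of the ratio of the two distances. At an elliptical distribution this power varies little, however eccentric the shape. When contamination tries to flatten the estimate, it becomes large for the good observations and restores their influence.

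Breakdown point one does not imply a small bias under heavy contamination. The constant in Theorem \ref{Thrm:dim} has not been optimized, and Theorem \ref{Thrm:lower} is sharp in the exponent of $L$, with no claim about its constants. The endpoint $a=4$ is not settled here.

The lower bound concerns a single system of $\nu$ equations. It does not cover multi-stage procedures, or equations with auxiliary parameters, such as the overall scale of $V$ when $M$ is finite. Finally, the efficiency results assume Tyler's weight function and a known center. Their extension to other weight functions and to pairwise differences remains to be studied.

\end{document}
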